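# Lower Bounds for Decomposing Constraint Networks and Bayesian Networks into Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *tree cover* of a binary constraint network is a list of tree-structured networks on the same variables whose solutions, taken together, are exactly those of the given network. If every domain has size $d$ and a smallest feedback vertex set has $\mu$ vertices, then cutset conditioning yields a tree cover with $d^\mu$ members. It is shown how far this number can be reduced when the trees and their constraints are chosen freely. Every graph of maximum degree $\Delta$ carries a network that needs $(d/(600\Delta^2\ln d))^{\mu}$ trees. Every graph, whatever its degrees, carries one that needs $(d/(11000\ln^3 d))^{\mu/2}$ trees. The factor $1/2$ in the exponent is best possible: for each $\varepsilon>0$ there are graphs, of degree polynomial in $d$, on which $d^{(1/2+\varepsilon)\mu}$ trees always suffice.

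For a fixed graph with unequal domains, conditioning on a minimum-weight feedback vertex set is optimal in the worst case up to a polylogarithmic factor, even against approximation by mixtures of trees. An analogous bound is proved for loop cutsets of Bayesian networks. It assumes that every loop has at least four non-sink vertices, that no domain is very small, and that each factor in the mixture involves at most two variables or lies within one family of the network.

## 1 Introduction

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, and associate with each vertex $v$ a variable $x_v$ whose domain has size $d_v$. A *constraint network on $G$* specifies a set of permitted values for each variable and a set $R_{uv}$ of permitted pairs for each edge $uv$. A constraint may permit everything. A *tree relation* is the solution set of a constraint network on some tree with vertex set $V$, which need not be a subgraph of $G$. A *tree cover* of a network is a list of tree relations whose union is its solution set.

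We denote by $t(G,\mathbf d)$ the least $t$ such that every network on $G$ with domain sizes $\mathbf d=(d_v)$ has a tree cover with at most $t$ members. When all domains have size $d\ge 2$, we write $t(G,d)$.

A *feedback vertex set* of $G$ is a set of vertices whose removal leaves a forest, and $\mu(G)$ denotes the smallest size of such a set. The cutset method of Dechter and Pearl (see [De90]) tries all assignments to a feedback vertex set $F$ and solves one tree problem for each. Hence,

$$t(G,\mathbf d)\;\le\;N(G,\mathbf d):=\min_F\prod_{v\in F}d_v ,$$

and in particular $t(G,d)\le d^{\mu(G)}$. Pearl's method of conditioning [Pe86] treats Bayesian networks in the same way, using loop cutsets.

Bar-Yehuda, Geiger, Naor, and Roth [BGNR98] observed that minimizing this product is the weighted feedback vertex set problem with weights $\log d_v$. They gave approximation algorithms for that problem and reduced the loop cutset problem to it. The approximation ratio was later lowered to 2 [BG96, BBF99]. By the reduction from vertex cover in [BGNR98] and the recent preprint [Op26], every smaller constant ratio is NP-hard to attain.

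These results concern finding the best cutset. They leave open whether some other division into cases needs far fewer tree problems than the best cutset does. The cases could use different trees, restrict variables to arbitrary sets, tie variables to one another, or overlap. Tree covers allow all of this. Indeed, a list of tree networks is a tree cover exactly when, under every further restriction of the domains, the given network is satisfiable if and only if some member of the list is. Our bounds concern such lists. They are not bounds on the running time of arbitrary algorithms.

Dechter and Pearl [DP92] studied when a relation is described by a single tree, and Meilă and Jordan [MJ00] studied mixtures of trees as probabilistic models. The closest lower bounds we know are for circuits that represent all solutions, and they are stated in terms of treewidth [ACMS20, BV23]. Komarath, Pandey, and Rahul [KPR22] showed that treewidth, pathwidth, and treedepth give the exact exponents for three monotone arithmetic models. Bounds in these parameters cannot settle our question: on a disjoint union of triangles all three are bounded, whereas $\mu(G)=n/3$. Like Berkholz and Vinall-Smeeth [BV23], we obtain hard instances from random relations with no large complete bipartite subgraph. The main new step extracts a feedback vertex set of $G$ from each solution of each tree in a cover.

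In Section 2, we prove that every graph of maximum degree $\Delta$ satisfies

$$t(G,d)\ge\left(\frac{d}{600\,\Delta^2\ln d}\right)^{\mu(G)}\qquad\text{and}\qquad t(G,d)\ge\left(\frac{d}{11000\ln^3 d}\right)^{\mu(G)/2}.$$

Thus, as $d\to\infty$, the cutset method has the optimal exponent on every graph with $\Delta=d^{o(1)}$, and on no graph can more than about half of the exponent be saved. We also show that $t(G,2)$ is exponential in $\mu(G)$.

In Section 3, we show that half of the exponent can indeed be saved. For every $\varepsilon>0$ and $d\ge2$, we construct graphs of degree polynomial in $d$ with $t(G,d)\le d^{(1/2+\varepsilon)\mu(G)}$.

In Section 4, we fix the graph and let the domain sizes vary. We show that $N(G,\mathbf d)$ is optimal up to a polylogarithmic factor, even for approximate mixtures of trees. We then extend this bound to loop cutsets, under the assumptions listed in the abstract, and show by an example that three non-sink vertices per loop would not suffice.

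## 2 Lower Bounds for Tree Covers

Let $T$ be a tree on $V$. A *pinning system* for $G$ on $T$ assigns to each vertex $u$ the vertex set $T_u$ of a subtree containing $u$, such that for every edge $uv$ of $G$ the path from $u$ to $v$ in $T$ lies in $T_u\cup T_v$. If $c\in T_u\setminus\{u\}$, we say that $c$ *pins* $u$, and we draw an arc from $c$ to $u$. A *basis* is a set of vertices from which every vertex can be reached along arcs.

**Lemma 1** *Every pinning system has a basis whose complement is a feedback vertex set of $G$.*

**Proof.** Call a strongly connected component of the arcs a *source* if no arc enters it from outside. Let $I$ contain one vertex of each source. Then $I$ is a basis.

Let $C$ be a source. Since no arc enters $C$, we have $C=\bigcup_{u\in C}T_u$. For every arc from $c$ to $u$, the subtrees $T_c$ and $T_u$ share $c$. Hence $C$ induces a subtree of $T$.

Suppose $u,v\in I$ are adjacent in $G$, and let $C$ and $C'$ be their sources. The path from $u$ to $v$ lies in $C\cup C'$, so an edge of $T$ joins $C$ to $C'$. The sources are disjoint, and therefore $G[I]$ is isomorphic to a minor of $T$. It is thus a forest. □

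A tree relation $S$ with tree $T$ is closed under *splicing*. That is, if $y,z\in S$ agree at $c$, then an assignment that follows $y$ on some components of $T-c$, and $z$ elsewhere, also belongs to $S$. For $x\in S$, define

$$L_x(c,u)=\{y_u:\ y\in S,\ y_c=x_c\}.$$

For $K\ge1$, a network is *$K$-thin* if no $R_{uv}$ contains a product $A\times B$ with $|A|,|B|>K$.

**Lemma 2** *Let $S$ be a tree relation contained in the solution set of a $K$-thin network on $G$. For every $x\in S$, the sets $T_u=\{c:|L_x(c,u)|\le K\}$ form a pinning system.*

**Proof.** We have $u\in T_u$, since $L_x(u,u)=\{x_u\}$. Suppose $c'$ lies strictly between $c$ and $u$ in $T$, and let $y\in S$ agree with $x$ at $c'$. Splicing $y$ on the side of $u$ with $x$ on the side of $c$ shows that $y_u\in L_x(c,u)$. So $L_x(c',u)\subseteq L_x(c,u)$, and $T_u$ is a subtree.

Now let $uv\in E$, and let $c$ lie strictly between $u$ and $v$. Splicing at $c$ gives $L_x(c,u)\times L_x(c,v)\subseteq R_{uv}$. One of the two factors has at most $K$ elements, so $c\in T_u\cup T_v$. □

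**Lemma 3** *Under the assumptions of Lemma 2,*

$$|S|\;\le\;\sum_F K^{|F|}\prod_{v\notin F}d_v ,$$

*where $F$ ranges over the feedback vertex sets of $G$.*

**Proof.** By Lemmas 1 and 2, we can assign to each $x\in S$ a feedback vertex set $F(x)$ whose complement is a basis of the pinning system of $x$.

Fix $F$ and the values of the variables outside $F$, and grow a search tree as follows. Given a partial assignment, select the first unassigned variable that takes at most $K$ values among the members of $S$ extending it, and branch on these values. Stop if there is no such variable. The search reaches at most $K^{|F|}$ complete assignments.

It reaches every $x\in S$ that has $F(x)=F$ and the given values outside $F$. For as long as $x$ is only partly assigned, some arc of its pinning system leads from an assigned vertex to an unassigned one, and so the search continues. Summing over the choices proves the lemma. □

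### 2.1 Low-degree graphs

In the rest of Section 2, all domains have size $d$. We first need thin networks with many solutions.

**Lemma 4** *Let $0<p\le1/2$ and $K=4p^{-1}\ln d$. Every graph $G$ carries a $K$-thin network with at least $(1-p)^{|E|}d^n$ solutions.*

**Proof.** Form $R\subseteq\mathbb Z_d^2$ by omitting each pair independently with probability $p/2$. By Markov's inequality, more than $pd^2$ pairs are omitted with probability at most $1/2$. For $k=\lfloor K\rfloor+1$, the probability that $R$ contains a $k\times k$ product is at most

$$\binom dk^2e^{-pk^2/2}\;\le\;\frac1{(k!)^2}\;\le\;\frac14 .$$

Fix an $R$ for which neither event occurs. Place on each edge an independent, uniformly random translate of $R$. The network is $K$-thin, and each assignment is a solution with probability at least $(1-p)^{|E|}$. □

The next two lemmas let us assume that the size of $G$ is proportional to $\mu(G)$. All minors are taken to be simple and nonempty.

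**Lemma 5** *If $H$ is a minor of $G$, then $t(H,d)\le t(G,d)$.*

**Proof.** It suffices to treat one operation. We transfer a given network on $H$ to $G$. A deleted edge receives the trivial constraint. A deleted vertex $v$ is restricted to one value, and its edges receive trivial constraints. A contracted edge $uv$ receives the constraint $x_u=x_v$, and every constraint of $H$ is placed on a corresponding vertex or edge of $G$, all other constraints being trivial.

In the first case the solutions are unchanged. In the other two, they are recovered by dropping $x_v$, and on the solution set $x_v$ is a function of another variable $x_u$. It remains to show that dropping $x_v$ from a tree relation $S$ with this property gives a tree relation.

Let $c$ be the neighbor of $v$ on the tree path to $u$. Two members of $S$ that agree at $c$ also agree at $v$. This is clear if $c=u$, and otherwise it follows by splicing at $c$. So $x_v=\varphi(x_c)$ on $S$ for some function $\varphi$. Substituting $\varphi(x_c)$ for $x_v$ in every constraint gives the required network, on the tree with $vc$ contracted. □

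For a feedback vertex set $F$ of any graph, the forest outside $F$ has no more edges than vertices. Counting degrees therefore gives

$$\sum_{v\notin F}(\deg v-2)\;\le\;\sum_{v\in F}\deg v . \tag{1}$$

The following is a variant of [BGNR98, Lemma 6].

**Lemma 6** *If $G$ has maximum degree at most $\Delta$ and $\mu(G)=\mu\ge1$, then $G$ has a minor $H$ of maximum degree at most $\Delta$ with $\mu(H)=\mu$ and $|V(H)|\le|E(H)|\le3\Delta\mu$.*

**Proof.** Repeatedly delete a vertex of degree at most 1, or contract an edge at a vertex of degree 2 whose neighbors are nonadjacent. These steps preserve $\mu$ and the degree bound. The resulting graph $H$ has minimum degree at least 2, so $|V(H)|\le|E(H)|$. Moreover, each of its vertices of degree 2 lies in a triangle.

Let $F$ be a minimum feedback vertex set of $H$. By (1), at most $\Delta\mu$ vertices outside $F$ have degree at least 3. Every other vertex outside $F$ has a neighbor in $F$, so there are at most $\Delta\mu$ of these as well. Hence $H-F$ has at most $2\Delta\mu$ edges. At most $\Delta\mu$ further edges meet $F$. □

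**Theorem 7** *Let $\Delta,d\ge2$. Every graph $G$ of maximum degree at most $\Delta$ satisfies*

$$t(G,d)\;\ge\;\left(\frac{d}{600\,\Delta^2\ln d}\right)^{\mu(G)} .$$

**Proof.** Put $\mu=\mu(G)$ and $q=100\Delta^2(\ln d)/d$. The claim is that $t(G,d)\ge(6q)^{-\mu}$, so we may assume $\mu\ge1$ and $q<1/6$. By Lemmas 5 and 6, we may also assume $n\le|E|\le3\Delta\mu$.

Apply Lemma 4 with $p=1/(3\Delta)$, so that $K=12\Delta\ln d$. Since $(1-p)^{1/p}\ge(5/6)^6>1/3$, the network has at least $3^{-\mu}d^n$ solutions.

For $j\ge\mu$ we have $\binom nj\le(3e\Delta)^j$. By Lemma 3, each member $S$ of a tree cover therefore satisfies

$$\frac{|S|}{d^n}\;\le\;\sum_{j\ge\mu}\binom nj\Big(\frac Kd\Big)^j\;\le\;\sum_{j\ge\mu}q^j\;\le\;2q^\mu .$$

So the cover has at least $\frac12(3q)^{-\mu}\ge(6q)^{-\mu}$ members. □

### 2.2 General graphs

To remove the degree bound, we adapt the maximal 2-3-subgraphs of [Si67, BGNR98] to a larger degree threshold.

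**Lemma 8** *For every integer $k\ge3$, every graph $G$ has a subgraph $H$ of maximum degree at most $k+1$ with $\mu(H)\ge\frac{k-2}{2k-1}\,\mu(G)$.*

**Proof.** Start with $H$ empty, and let $Y$ denote the current set of vertices of degree at least $k$ in $H$. While $G-Y$ has a cycle not contained in $H$, add that cycle to $H$. At the end, all degrees in $H$ lie between 2 and $k+1$.

Let $F$ be a minimum feedback vertex set of $H$. By the stopping rule, $F\cup Y$ is a feedback vertex set of $G$. Applying (1) to $H$ gives $(k-2)|Y\setminus F|\le(k+1)|F|$. Hence $\mu(G)\le\frac{2k-1}{k-2}|F|$. □

**Theorem 9** *For every graph $G$ and every $d\ge2$,*

$$t(G,d)\;\ge\;\left(\frac{d}{11000\ln^3d}\right)^{\mu(G)/2}.$$

**Proof.** We may assume that $\mu=\mu(G)\ge1$ and that the base exceeds 1. The latter implies $\ln d\ge4$. Apply Lemma 8 with $k=\lceil\ln d\rceil+2$. Then $k+1\le2\ln d$ and

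$$\mu(H)\;\ge\;\Big(\frac12-\frac3{4\ln d}\Big)\mu .$$

Put $b=d/(2400\ln^3d)$, so that $1\le b\le d$. Lemma 5 and Theorem 7 give

$$t(G,d)\;\ge\;b^{\mu(H)}\;\ge\;b^{\mu/2}e^{-3\mu/4}\;=\;(b\,e^{-3/2})^{\mu/2}.$$

Finally, $2400\,e^{3/2}<11000$. □

These theorems say nothing for small domains. We next show that exponentially many trees are needed already for Boolean variables, making no attempt to optimize the constant.

**Proposition 10** *Every graph $G$ satisfies $t(G,2)\ge\frac14e^{\mu(G)/8200}$.*

**Proof.** Assume $\mu(G)\ge1$. Lemma 8 with $k=3$, followed by Lemma 6, gives a minor $H$ of maximum degree at most 4, with $h:=\mu(H)\ge\mu(G)/5$ and at most $12h$ vertices. On each edge of $H$, forbid the pair $(1,1)$. This network is 1-thin.

Let $\lambda=1/400$, and choose a solution $x$ with probability proportional to $\lambda^{|x|}$, where $|x|$ is its number of ones. Given any values of some of the other variables, a variable equals 1 with probability at most $\lambda/(1+\lambda)$. If none of its neighbors is known to equal 1, this probability is at least $\lambda(1+\lambda)^{-5}\ge1/410$.

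Call $x$ *light* if $|x|\le24\lambda h$. By Markov's inequality, $x$ is light with probability at least $1/2$. In a light solution, at most $h/4$ vertices have a neighbor of value 1.

Let $S$ be a member of a tree cover, and reveal $x$ in a fixed order. Call a step *critical* if the members of $S$ that extend the revealed values all agree on the next variable, and no revealed neighbor of that variable equals 1. At a critical step, $x$ remains consistent with $S$ with conditional probability at most $1-1/410$. Hence the probability that $x\in S$ and at least $h/4$ steps are critical is at most $e^{-h/1640}$. The same holds for the reverse order.

Now let $x\in S$ be light, and take its pinning system with $K=1$. An edge of $H$ between two unpinned vertices must be an edge of $T$. So the unpinned vertices induce a forest, and at least $h$ vertices are pinned. In one of the two orders, at least $h/2$ vertices come after a vertex that pins them. At least $h/4$ of these give critical steps.

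Thus the light members of $S$ have probability at most $2e^{-h/1640}$, and the cover has at least $\frac14e^{h/1640}$ members. Lemma 5 completes the proof. □

## 3 A Quadratic Saving

In this section we show that the factor $1/2$ in Theorem 9 cannot be increased. We first divide an arbitrary network into few cases, each with few remaining constraints. We then construct a graph in which all sparse subgraphs have much smaller cutsets than the graph itself.

The first step is the container procedure of Kleitman and Winston [KW82]; see [Za23] for other algorithmic uses of containers. An *item* is a pair $(v,a)$, where $a$ is a permitted value of $x_v$. Two items *conflict* if an edge constraint forbids them to occur together. The algorithm is started with $U$ equal to the set of all items and $W=\emptyset$. It uses an integer parameter $k$ and a fixed order of the items.

**Algorithm Split** (*Input:* undecided items $U$, selected items $W$; *Output:* a list of item sets);

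> **if** no item of $U$ conflicts with $k$ or more items of $U$ **then** output $U\cup W$;
>
> **else begin:**
>
> > Let $(v,a)$ be the first such item;
> >
> > Call Split$(U\setminus\{(v,a)\},\,W)$;
> >
> > Obtain $U'$ from $U$ by removing all items of $v$ and all items that conflict with $(v,a)$;
> >
> > Call Split$(U',\,W\cup\{(v,a)\})$;
>
> **end.**

**Lemma 11** *Let all domains have size $d$, and let $k=\lceil9d^2/\eta^2\rceil$, where $\eta>0$. Then Split outputs at most $2^{\eta n}$ sets. The items of each solution lie in exactly one of them, and each set contains at most $dkn$ conflicting pairs.*

**Proof.** The two calls separate the solutions with $x_v\ne a$ from those with $x_v=a$, so each solution lies in exactly one output. In an output, the items of $W$ have no conflicts, and each item of $U$ has fewer than $k$. This bounds the number of conflicting pairs.

The final set $W$ determines all the choices that led to an output. Each addition to $W$ removes at least $k$ items from $U$, so $|W|\le dn/k$. Using $\ln(ek)\le2\sqrt k$, we bound the number of outputs by

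$$\sum_{j\le dn/k}\binom{dn}j\;\le\;(ek)^{dn/k}\;\le\;e^{2dn/\sqrt k}\;\le\;2^{\eta n}.\qquad\square$$

For the second step we sample nearly antipodal pairs, as in [FLS04, AKS11], and apply the rounding of Karger, Motwani, and Sudan [KMS98]. We use the following case of the reverse hypercontractive inequality of [MORSS06]. Let $y$ be uniform in $\{\pm1\}^r$, and obtain $y'$ by negating each coordinate independently with probability $\theta/2$, where $0<\theta<1$. If $A$ and $A'$ each contain at least an $\eta$ fraction of the cube, then

$$\Pr[\,y\in A,\ y'\in A'\,]\;\ge\;\eta^{2/\theta}. \tag{2}$$

**Lemma 12** *Let $0<\eta\le1/10$ and $B\ge1$. For infinitely many $n$ there is an $n$-vertex graph $G$ such that:*

*(a) its maximum degree is at most $(6/\eta)(B/\eta)^{4\ln(1/\eta)/\eta^2}$;*

*(b) $\mu(G)\ge(1-4\eta)n$;*

*(c) every subgraph with at most $Bn$ edges has a vertex cover of size at most $(1/2+2\eta)n$.*

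**Proof.** Let $V=\{\pm1\}^r$ and $n=2^r$, and put

$$\theta=\frac{\eta^2}{2\ln(B/\eta)},\qquad\beta=\eta^{2/\theta}.$$

Draw a pair $(y,z)$ with $z=-y'$. Call it *good* if $y$ and $z$ agree in at most $\theta r$ coordinates. For large $r$, the pair is good with probability at least $1-\beta/2$. By (2) with $A'=-A$, for any set $A$ of at least $\eta n$ vertices, the pair is good and lies inside $A$ with probability at least $\beta/2$.

Draw $M=\lceil2n/\beta\rceil$ pairs independently, and take the good ones as edges. The probability that some set of at least $\eta n$ vertices is independent is at most $2^ne^{-n}<1$. Fix an outcome with no such set. Obtain $G$ by deleting all edges at vertices of degree greater than $2M/(\eta n)$. Since $2M/(\eta n)\le6/(\eta\beta)$, (a) holds.

At most $\eta n$ vertices had such a large degree. So an independent set of $G$ has at most $2\eta n$ vertices, and an induced forest has at most $4\eta n$. This proves (b).

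For (c), let $g$ be a standard Gaussian vector in $\mathbb R^r$, and put $Z_y=\langle g,y\rangle/\sqrt r$. Each $Z_y$ is standard normal. For an edge $yz$, the variance of $Z_y+Z_z$ is at most $4\theta$. Therefore,

$$\Pr[\,Z_y\ge\eta\text{ and }Z_z\ge\eta\,]\;\le\;e^{-\eta^2/(2\theta)}\;=\;\eta/B .$$

Take all vertices with $Z_y<\eta$, and add one end of each edge of the subgraph that remains uncovered. The expected size of this vertex cover is at most $(1/2+\eta)n+\eta n$. □

**Theorem 13** *For every $0<\varepsilon\le1$ there is a constant $C$ with the following property. For every $d\ge2$ there are graphs $G$, with maximum degree at most $d^C$ and with $\mu(G)$ arbitrarily large, such that*

$$t(G,d)\;\le\;d^{(1/2+\varepsilon)\mu(G)} .$$

**Proof.** Let $\eta=\varepsilon/10$, let $k$ be as in Lemma 11, and apply Lemma 12 with $B=dk$. The degree bound follows from (a).

Given a network on $G$, run Split. For each output, restrict the domains to its items. The edges that still carry a conflict form a subgraph with at most $Bn$ edges, and (c) gives a vertex cover of this subgraph. Every assignment to the vertex cover leaves constraints on single variables only, so the solutions extending it form a tree relation. By (b), the total number of these relations is at most

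$$2^{\eta n}d^{(1/2+2\eta)n}\;\le\;d^{\frac{1/2+3\eta}{1-4\eta}\mu(G)}\;\le\;d^{(1/2+\varepsilon)\mu(G)}.\qquad\square$$

The relations in this cover are pairwise disjoint, so it can also be used to count solutions.

## 4 Unequal Domains and Bayesian Inference

In Section 4.1 we treat unequal domains and approximate decompositions, and in Section 4.2 we apply the result to loop cutsets. Throughout, $d=\max_vd_v\ge2$ and $\Pi=\prod_vd_v$. The *distance* between two distributions is their total variation distance.

### 4.1 Mixtures of tree models

Let $\mathcal H$ be a collection of $m$ nonempty subsets of $V$. Its *incidence graph* joins each member to the variables it contains. A *cutset* is a set of variables that meets every cycle of the incidence graph. Let $N$ be the minimum of $\prod_{v\in F}d_v$ over all cutsets $F$. When $\mathcal H=E$, this is $N(G,\mathbf d)$.

A *scope* is a nonempty set of variables that has at most two elements or is contained in a member of $\mathcal H$. A *tree model* is a distribution proportional to a product of nonnegative functions on scopes whose incidence graph is a forest. When $\mathcal H=E$, these are the distributions that factorize over an arbitrary tree on $V$. By conditioning on a cutset, every distribution that factorizes over the members of $\mathcal H$ is a mixture of at most $N$ tree models.

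We call $\mathcal H$ *admissible* if its incidence graph has no 4-cycle, and no 6-cycle through a member of size at least 3. The edge set of a simple graph is admissible.

By adding constant factors on pairs, we may assume that the incidence graph of a tree model is a tree $T$. A set of variables is *convex* if it contains every variable on the path in $T$ between any two of its elements. A pinning system now consists of convex sets $T_u\ni u$ such that, whenever $u$ and $v$ lie in a common member of $\mathcal H$, all variables on the path between them lie in $T_u\cup T_v$. Arcs and bases are defined as before.

**Lemma 14** *If $\mathcal H$ is admissible, then every pinning system has a basis whose complement is a cutset.*

**Proof.** The union of two intersecting convex sets is convex. So, as in Lemma 1, the sources are disjoint convex sets. Also as there, if a member of $\mathcal H$ meets two sources, then some scope of $T$ meets both. Root $T$ at a variable, and form a basis $I$ by taking a variable of least depth from each source.

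Suppose that $u_1,f_1,u_2,\dots,u_j,f_j$ is a cycle in the incidence graph of $\mathcal H$, with all $u_i\in I$. By admissibility, $j\ge3$. Let $C_i$ be the source of $u_i$, and let $\sigma_i$ be a scope that meets $C_i$ and $C_{i+1}$, with indices taken modulo $j$.

We claim that all $\sigma_i$ are the same node of $T$. By convexity, the variables on the path from $\sigma_{i-1}$ to $\sigma_i$ lie in $C_i$. Every edge of $T$ has a variable as one end, so these $j$ paths are edge-disjoint. Together they form a closed walk in a tree, and hence all of them are trivial.

Thus one scope $\sigma$ meets all $j$ sources. It has at least three elements, so $\sigma\subseteq f$ for some $f\in\mathcal H$ with $|f|\ge3$. At most one $C_i$ contains the parent of $\sigma$. By convexity, every other $C_i$ lies below $\sigma$, and so its variable $u_i$ of least depth belongs to $\sigma$.

We may therefore assume that $u_1,\dots,u_{j-1}\in f$. As there is no 4-cycle, $f_1=f$. If $j\ge4$, then also $f_2=f$, a contradiction. If $j=3$, we have a 6-cycle through $f$, again a contradiction. □

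Suppose each $f\in\mathcal H$ is given a set $R_f$ of permitted assignments. A *solution* is an assignment permitted by every $R_f$. Let $0<\gamma<1/2$, and let $K$ be a positive integer. We call $R_f$ *$(\gamma,K)$-sparse* if

$$|R_f\cap(A\times B)|\le2\gamma K^2$$

whenever $f$ is split into two nonempty parts and $A$, $B$ are sets of at most $K$ assignments to the respective parts. This implies

$$\sum_{(a,b)\in R_f}\alpha(a)\beta(b)\;\le\;2\gamma \tag{3}$$

for all nonnegative vectors $\alpha,\beta$ with sum at most 1 and entries at most $1/K$. Indeed, the left side is bilinear, and the extreme vectors equal $1/K$ on a set of size at most $K$ and vanish elsewhere.

**Lemma 15** *Let $\mathcal H$ be admissible and let every $R_f$ be $(\gamma,K)$-sparse. Let $P$ be a distribution on the solutions with $P(x)\le\Lambda/\Pi$ for all $x$. Then the distance from $P$ to any mixture of $t$ tree models is at least*

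$$1-3\gamma n^3-\frac{t\,\Lambda\,(nK/\gamma)^n}{N}.$$

**Proof.** Consider one tree model $Q$, with tree $T$. Given the value of a variable $c$, the components of $T-c$ are independent under $Q$. Write $Q(x_u\mid x_c)$ for the conditional probability of the value $x_u$ at $u$, given the value $x_c$ at $c$. We exclude two kinds of events.

(a) The variables $u,v$ lie in some $f\in\mathcal H$, the variable $c$ lies strictly between them in $T$, the assignment $x$ satisfies $R_f$, and both $Q(x_u\mid x_c)$ and $Q(x_v\mid x_c)$ are less than $1/K$.

To bound this event, fix $x_c$. Split $f$ into the variables in the component of $T-c$ containing $u$, and the rest. The two parts are independent. An assignment to either part that meets the stated inequality has conditional probability less than $1/K$. By (3), the event has probability at most $2\gamma$.

(b) The variable $c'$ lies strictly between the variables $c$ and $u$, and $Q(x_u\mid x_{c'})<\gamma\,Q(x_u\mid x_c)$.

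Given $x_c$ and $x_{c'}$, the variable $u$ has distribution $Q(\cdot\mid x_{c'})$. Summing the inequality over the values that satisfy it shows that this event has probability at most $\gamma$.

There are at most $n^3$ events of each kind. Let $Z_Q$ be the set of solutions $x$ with $Q(x)>0$ for which none of them occurs. The solutions outside $Z_Q$ have $Q$-probability at most $3\gamma n^3$.

Fix $x\in Z_Q$. Let $T_u$ consist of the variables on the paths from $u$ to all variables $c$ with $Q(x_u\mid x_c)\ge1/K$. Since no event (a) occurs, these sets form a pinning system. Since no event (b) occurs, $Q(x_u\mid x_c)\ge\gamma/K$ whenever $c$ pins $u$. Take a basis $I$ from Lemma 14, and a forest of arcs that leads from $I$ to all other variables.

We can now count $Z_Q$. There are at most $n^n$ choices for $I$ and the forest, and at most $\Pi/N$ choices for the values on $I$. Every other variable has at most $K/\gamma$ possible values once its predecessor is known. Hence,

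$$|Z_Q|\;\le\;(nK/\gamma)^n\,\Pi/N .$$

Finally, consider the set of solutions that lie in $Z_Q$ for none of the $t$ models. The mixture gives this set probability at most $3\gamma n^3$, whereas $P$ gives it at least $1-t\Lambda(nK/\gamma)^n/N$. □

**Lemma 16** *Put each assignment to each $f$ into $R_f$ independently with probability $\gamma$. There is a constant $C=C(n,m,\gamma)$ such that, for $K=\lceil C\ln d\rceil$, all $R_f$ are $(\gamma,K)$-sparse with probability at least $1-\gamma^m/2$.*

**Proof.** By Chernoff's bound, given sets $A$ and $B$ violate the condition with probability at most $e^{-\gamma K^2/3}$. There are at most $m2^nd^{2nK}$ choices of $f$, the partition, and nonempty $A$ and $B$. For $C\ge9n/\gamma$, the failure probability is thus at most $m2^nd^{-nK}$. This is at most $\gamma^m/2$ when $C$ is large enough. □

**Theorem 17** *For every graph $G$ and every $0<\delta<1$ there is a constant $\kappa>0$ with the following property. For all domain sizes $\mathbf d$ there is a satisfiable network on $G$ such that each of the following has at least $\kappa N(G,\mathbf d)/(\ln d)^n$ members:*

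*(i) every tree cover;*

*(ii) every mixture of tree models within distance $1-\delta$ of the uniform distribution on the solutions.*

**Proof.** Apply Lemma 16 with $\mathcal H=E$ and $\gamma=\delta/(6n^3)$. The expected number of solutions is $\gamma^m\Pi$, and the outcomes that are not sparse contribute at most half of it. So some sparse network has at least $\gamma^m\Pi/2$ solutions.

This network is $K$-thin. By Lemma 3, each member of a tree cover has at most $(2K)^n\Pi/N$ elements, which proves (i). For (ii), Lemma 15 with $\Lambda=2\gamma^{-m}$ gives

$$t\;\ge\;\frac{\delta N}{2\Lambda(nK/\gamma)^n}.\qquad\square$$

### 4.2 Loop cutsets

Let $D$ be a directed acyclic graph on $V$. The *family* of a vertex consists of the vertex and its parents. A Bayesian network on $D$ is a product of one conditional probability table for each family. A *loop* is a cycle of the underlying undirected graph, and a *sink* of the loop is a vertex entered by both of its edges on the loop. A *loop cutset* contains a non-sink vertex of every loop. Let $N(D,\mathbf d)$ be the smallest product of domain sizes over a loop cutset.

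Take $\mathcal H$ to be the collection of families. Its incidence graph is the splitting graph of [BGNR98, Section 4.1]. Every loop gives a cycle of this graph whose variables are the non-sink vertices of the loop, and every chordless cycle arises in this way. Hence the cutsets of $\mathcal H$ are exactly the loop cutsets. Pearl's method thus writes any Bayesian network on $D$ as a mixture of at most $N(D,\mathbf d)$ tree models.

**Theorem 18** *Let every loop of $D$ have at least four non-sink vertices, and let $0<\delta<1$. There are constants $C',\kappa>0$, depending on $D$ and $\delta$, with the following property. Whenever every $d_v\ge C'\ln d$, there is a Bayesian network $P$ on $D$ such that every mixture of tree models within distance $1-\delta$ of $P$ has at least $\kappa N(D,\mathbf d)/(\ln d)^n$ members.*

**Proof.** The incidence graph has no cycle of length less than 8, so $\mathcal H$ is admissible. Choose relations as in Lemma 16, with $\gamma=\delta/(6n^3)$.

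For a vertex $v$ and an assignment to its parents, the probability that the relation on its family permits fewer than $\gamma d_v/2$ values of $x_v$ is at most $e^{-\gamma d_v/8}$. There are at most $nd^n$ such events. For large $C'$, their total probability is less than $1/2$. So there is a sparse outcome in which none occurs.

Let each variable, given its parents, be uniform on its permitted values. The resulting distribution $P$ is supported on the solutions and satisfies $P(x)\le(2/\gamma)^n/\Pi$. Lemma 15 completes the proof. □

The number four cannot be replaced by three. Take six parentless vertices $u,a,b,u',a',b'$ with domain $\mathbb Z_d$. Add six childless vertices, with domains of size $\lceil\ln^2d\rceil$, whose sets of parents are

$$\{u',a,b\},\quad\{u,a\},\quad\{u,b\},\quad\{u,a',b'\},\quad\{u',a'\},\quad\{u',b'\}.$$

Any two of these sets share at most one vertex, so every loop has at least three non-sink vertices. There are loops whose non-sink vertices are $\{u,a,b\}$ and $\{u',a',b'\}$, and so $N(D,\mathbf d)\ge d^2$.

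Now condition on the six childless variables and on the difference $x_u-x_{u'}$. The first three tables merge into one factor on $\{u',a,b\}$, and the last three into one on $\{u,a',b'\}$. Together with the factor on $\{u,u'\}$ and the factors on single variables, they form a tree model. So $d\lceil\ln^2d\rceil^6$ tree models suffice for every Bayesian network on this graph.

## 5 Discussion

For a fixed graph with equal domains, the exponent $\mu(G)$ does not change if each tree in a cover may also use hidden variables with at most $d$ values, which are then projected away. Hidden variables of degree at most 2 can be eliminated by composing constraints, so we may assume that each tree has at most $2n$ vertices. The proof of Lemma 2 applies to this larger tree. Pairwise disjoint subtrees $T_u$ belong to an induced forest of $G$, so at most $n-\mu(G)$ of them are disjoint.

For subtrees of a tree, the maximum number of disjoint members equals the minimum number of vertices meeting all members. Hence some $n-\mu(G)$ vertices meet every $T_u$, and their values leave at most $K$ choices for each $x_u$. One tree therefore covers at most $(4K)^nd^{\,n-\mu(G)}$ solutions. By Lemma 4 with $p=1/2$, at least $2^{-|E|}d^{\mu(G)}/(32\ln d)^n$ trees are needed in the worst case.

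Several questions remain. We do not know whether the logarithmic factor in Theorem 7 can be removed, so that $t(G,d)=\Theta(d^{\mu(G)})$ for every fixed graph. Theorems 7, 9, and 13 show that, for large $d$, the least possible value of $\log_dt(G,d)/\mu(G)$ among graphs of maximum degree at most $d^{\,s}$ tends to 1 as $s\to0$ and to $1/2$ as $s\to\infty$. We have not determined it between these limits.

Finally, Algorithm Split depends on forbidden pairs and does not apply to arbitrary positive tables. It is possible that, for exact mixtures of tree models, conditioning has the optimal exponent on every graph regardless of its degrees.
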